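# Sharp Interference Thresholds and Error Floors for a Multiple Sensor System with Gaussian Matrices and Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much interference a compressive multiple sensor system can overcome by adding sensors. Each of $S$ sensors takes $M>K$ noisy measurements of a $K$-sparse signal of length $N$ with its own Gaussian matrix. The signals share a uniformly random support set, and their non-zero coefficients have magnitude at least 1. An interferer of average power $\rho$ knows the matrices and the coefficients that each support set would carry, but not which set is active. For fixed $K$ and $M$, and $S$ at least a constant times $\log N$, we find explicit thresholds $\theta_K<\dots<\theta_1<\theta_0=1$. The optimal failure probability decays exponentially in $S$ if $\rho<\theta_K$. It is $\Theta(N^{-k})$, however large $S$ is, if $\theta_k<\rho<\theta_{k-1}$. It is $1-\binom{K+d}{d}^{-1}+O(1/N)$ if $d<\rho<d+1$ for an integer $d\ge1$. The thresholds do not depend on the known variance of the Gaussian noise.**

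Keywords–Multiple Sensor System, Compressive Sensing, Joint Typicality, Interference, Error Floor

## I. INTRODUCTION

In a multiple sensor system (MSS), many sensors observe sparse signals that share a support set. Each sensor sends a few linear measurements to a central unit, which estimates that set. The attraction of the scheme is that a shortage of measurements, or poor measurement quality, can be offset by deploying more sensors.

Park, Jang and Lee [1] showed that $K+1$ measurements per sensor suffice as the number of sensors grows. They assumed that the noise power is below the smallest squared non-zero coefficient, and they argued that this condition is unavoidable. They also gave a number of sensors that compensates for a rise in noise power below that level. For Gaussian noise independent of the sensing matrices, the condition was later removed [2].

A disturbance need not be independent of the matrices, however. A second source in the sensed region passes through the same matrices, and a jammer may know them. We therefore add to the model of [1] an interference term that may depend on the matrices in any way, but not on the support set. We ask how far the conclusions of [1] extend, over all decoders.

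For fixed $M>K$, the power condition of [1] turns out to be the exact boundary for reliable recovery as the signal length $N$ and the number of sensors grow. At fixed $N$, the ability to remove errors by adding sensors ends much earlier. For $M=K+1$, it ends at $1/(2K+2)$ times the smallest squared coefficient. Between these two levels lie $K$ regimes, with error floors of order $N^{-K},\dots,N^{-1}$.

The reason is that an interferer can concentrate on only a bounded number of columns. If $k$ of them fall in the support set, which has probability of order $N^{-k}$, it can create an ambiguity at a reduced power $\theta_k$. We compute $\theta_k$ exactly.

Section II gives the model. Section III defines a jointly typical decoder and analyzes its failure events. Section IV proves the main theorems and compares them with earlier work, and Section V concludes.

## II. SYSTEM MODEL

Let $M>K\ge1$ and $N>K$. A *signal table* assigns to each $K$-set $I\subset\{1,\dots,N\}$ and each sensor $s$ a vector $x_s^I\in\mathbb R^N$ with support set $I$. We normalize so that $|x_s^I(i)|\ge1$ for $i\in I$. The active set $I$ is uniformly distributed, and the central unit receives

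$$r_s=F_sx_s^I+z_s+n_s,\qquad s=1,\dots,S. \tag{1}$$

The entries of the matrices $F_s\in\mathbb R^{M\times N}$ are i.i.d. $\mathcal N(0,1)$, and those of the vectors $n_s$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. The matrices, the noise and $I$ are independent.

We write $\langle X\rangle=S^{-1}\sum_sX_s$ and omit $s$ from formulas that hold at every sensor. The *interference* $(z_s)$ is any measurable function of $(F_1,\dots,F_S)$ satisfying

$$\langle\|z\|^2\rangle\le M\rho. \tag{2}$$

A decoder, possibly randomized, knows $K,\rho,\sigma$ and all pairs $(F_s,r_s)$. Our subject is

$$P^*=\inf_{\text{decoder}}\ \sup_{\text{table},\,z}\ \Pr\{\hat I\ne I\}. \tag{3}$$

The table and the interference are chosen together. By averaging, a lower bound may choose this pair at random, independently of everything else. The case $\rho=0$ is the measurement model of [1].

Let $f_j$ be the $j$th column of $F$ and $F_J$ the submatrix indexed by $J$. Let $Q_J$ project onto the orthogonal complement of the span of $F_J$. For independent standard Gaussian vectors $g,g'\in\mathbb R^m$, put

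$$\mu_m=\mathbb E|g^{\mathsf T}g'|=\frac{2\,\Gamma((m+1)/2)}{\sqrt\pi\,\Gamma(m/2)}.$$

The thresholds are $\theta_0=1$ and

$$\theta_k=\frac{m-\mu_m}{2M},\qquad m=M-k+1,\quad 1\le k\le K. \tag{4}$$

Since $\mu_2=1$ and $\mu_m\le\mu_{m+1}\le\mu_m+2/\pi$, we have $0<\theta_K<\dots<\theta_1<1/2$.

## III. JOINTLY TYPICAL DECODER AND FAILURE EVENTS

The decoders of [1], [3] test the residual energy of a candidate set. Ours asks whether the candidate has an explanation in which the interference looks independent of all but $k$ of its columns. Decoding by empirical independence is an idea of Csiszár and Narayan [4].

**Definition 1:** Let $a\in\mathbb R^J$ satisfy $|a(j)|\ge1$ for all $j$. Its *features* are the numbers $1/a(j)$ and $a(j)/\|a_B\|$ for $j\in B\subseteq J$. A *test of order $D$* is a monomial $\psi(a,z,n,F)$ of degree at most $D$ in these features and in the hyperbolic tangents of the entries of $z$, $n$ and $F$.

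**Definition 2:** A $K$-set $J$ is *$(k,D)$-jointly typical* if there are a set $U\subseteq J$ with $|U|\le k$ and decompositions $r_s=F_{s,J}a_s+z_s+n_s$, with $|a_s(j)|\ge1$ and (2), such that

$$|\langle\psi-\mathbb E_{n,F_{J\setminus U}}\psi\rangle|\le1/D \tag{5}$$

for every test of order $D$, and

$$|\langle\psi-\mathbb E_F\psi\rangle|\le1/D \tag{6}$$

for every such test involving only $a$ and $F$. Each expectation integrates the indicated arguments against their Gaussian laws and leaves the others fixed.

The decoder outputs a uniformly chosen jointly typical set, and fails if there is none. It can therefore fail in two ways: the correct set is not typical, or another set is typical too. For the first event we use a standard variant of Bessel's inequality.

**Lemma 1:** In an inner product space, suppose that $\|w\|\le B'$, and that $\|v_t\|\le B$ and $|(v_t,w)|\ge\eta$ for $t=1,\dots,p$. If $|(v_t,v_u)|\le\eta^2/(2B'^2)$ for all $t\ne u$, then $p\le2B^2B'^2/\eta^2$.

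*Proof:* For suitable signs, $p^2\eta^2\le B'^2\|\sum_t\pm v_t\|^2\le pB^2B'^2+p^2\eta^2/2$. ∎

**Lemma 2:** There are $c,C>0$, depending only on $K,M,D$, such that for $S\ge C\log N$, every table and every interference,

$$\Pr\{I\text{ is not }(k,D)\text{-jointly typical}\}\le e^{-cS}+\begin{cases}CN^{-(k+1)},&0\le k<K,\\0,&k=K.\end{cases}$$

*Proof:* We use the true decomposition (1). There are at most $CN^D$ tests. Each has the form

$$\psi=\alpha(a)\beta(z)\gamma(n)\prod_{j\in V}h_j(f_j),\qquad |V|\le D,$$

with every factor bounded by 1. Given $I$, Hoeffding's inequality yields (6). Given $I$ and the matrices, it shows that replacing $\gamma(n)$ by its mean changes $\langle\psi\rangle$ by at most $1/(2D)$. Both statements hold for all tests except with probability $CN^De^{-cS}$.

Make this replacement and expand the product around the means $\bar h_j=\mathbb Eh_j(f_j)$, as in the Hoeffding decomposition. The difference in (5) becomes a combination, with coefficients in $[-1,1]$, of at most $2^D$ terms $\langle\beta(z)v\rangle$, where

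$$v=\alpha(a)\prod_{j\in T}\big(h_j(f_j)-\bar h_j\big). \tag{7}$$

Only sets $T$ that meet $I\setminus U$ occur.

Call a sequence (7) a *probe with index set $T$*. Here we let $a$ be the table entry of any $K$-set, and $T$ any nonempty set of at most $D$ indices. There are at most $CN^{K+D}$ probes, each bounded by $2^D$. If $v$ and $v'$ have different index sets, the variables $v_sv'_s$ are independent and centered. Put $\eta=2^{-D}/(2D)$. Except with probability $CN^{2(K+D)}e^{-cS}$, all such pairs satisfy $|\langle vv'\rangle|\le\eta^2/2$.

On this event, call $T$ *heavy* if $|\langle\beta(z)v\rangle|>\eta$ for some $\beta$ and some probe with index set $T$. The number of choices of $\beta$ is bounded. For each $\beta$, Lemma 1, applied to one probe per index set, allows at most $2\cdot4^D/\eta^2$ heavy sets. Hence the union $H$ of all heavy sets has bounded size. It is a function of the matrices, so it is independent of $I$.

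Take $U=I\cap H$. A set that meets $I\setminus U$ is not heavy, so (5) holds. Finally,

$$\Pr\{|U|>k\mid H\}\le\binom{|H|}{k+1}(K/N)^{k+1},$$

and this probability is zero for $k=K$. The condition $S\ge C\log N$ absorbs the polynomial factors in the other failure probabilities. ∎

For the second failure event we pass to an exact form of Definition 2.

**Definition 3:** Let $J_1,\dots,J_p$, $p\ge2$, be distinct $K$-sets with union $V$ and intersection $L$. An *ambiguity of level $k$* consists of a standard Gaussian matrix $F_V$, square-integrable random vectors $a^t\in\mathbb R^{J_t\setminus L}$ and $z^t\in\mathbb R^M$, and sets $U_t\subseteq J_t$ with $|U_t|\le k$, such that:

- (A1) $a^t$ is independent of $F_V$, $|a^t(j)|\ge1$, and $\mathbb E\|z^t\|^2\le M\rho$.
- (A2) $F_{J_t\setminus U_t}$ is independent of the collection formed by $a^t$, $z^t$ and the other columns.
- (A3) With $w^t=F_{J_t\setminus L}a^t+z^t$, the matrix $Q_L\mathbb E[w^t(w^t)^{\mathsf T}\mid F_V]Q_L$ does not depend on $t$.

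**Lemma 3:** Fix $K,M,\rho,\sigma,k,p$ and $v$. Suppose that for infinitely many $D$ some data set, with any $N$ and $S$, has $p\ge2$ distinct $(k,D)$-jointly typical sets whose union has size $v$. Then there is an ambiguity of level $k$ among $p$ sets with $|V|=v$.

*Proof:* After relabeling and passing to a subsequence, the sets $J_t$ and $U_t$ are fixed. Consider the joint empirical law, over the sensors, of the features of all $a^t$ and the hyperbolic tangents of the entries of $F_V$ and of all $z^t,n^t$. These laws live on a fixed cube, so a subsequence converges weakly.

Moments determine a law on a cube. By (6), in the limit $F_V$ is standard Gaussian and independent of the features of $a^t$. By (5), the pair $(n^t,F_{J_t\setminus U_t})$ has its product Gaussian law and is independent of the collection formed by those features, $z^t$ and the other columns. Lower semicontinuity gives $\mathbb E\|z^t\|^2\le M\rho$. In particular, $z^t$ is finite almost surely.

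We next show that the relevant coefficients stay finite. For $t\ne u$ and $B=J_t\setminus J_u$, subtracting the two decompositions gives

$$Q_{J_u}F_B\frac{a_B^t}{\|a_B^t\|}=\frac1{\|a_B^t\|}\,Q_{J_u}(z^u+n^u-z^t-n^t).$$

The factor $1/\|a_B^t\|$ is a product of two features. Both sides are continuous at almost every point of the limit law, so the identity persists in the limit. There, the squared norm of the left side is $\chi^2_{M-K}$ and is independent of the features of $a^t$. Hence the limiting value $\lambda$ of $1/\|a_B^t\|$ is positive almost surely, and $(M-K)\mathbb E\lambda^{-2}<\infty$. The inequality $|1/a^t(j)|\ge\lambda$ also persists for $j\in B$. Thus $a^t(j)$ is finite and square-integrable for every $j\in J_t\setminus L$.

It follows that the identity $Q_L(w^t+n^t)=Q_L(w^u+n^u)$ persists as well. Taking second moments given $F_V$ and subtracting $\sigma^2Q_L$ gives (A3). ∎

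It remains to find the power that an ambiguity requires. In the next two proofs, $\xi$ is drawn with fresh randomness, uniformly from the unit sphere in the range of $Q_L$.

**Proposition 1:** An ambiguity of level 0 requires $\rho\ge|V|-K$.

*Proof:* The variables $g_j=\xi^{\mathsf T}f_j$, $j\in V\setminus L$, are i.i.d. standard Gaussian. For $0<\delta<1$ and $B\subseteq V\setminus L$, define

$$e(B)=\mathbb E\big[(\xi^{\mathsf T}w^t)^2\ \big|\ |g_j|\le\delta\text{ for all }j\in B\big].$$

By (A3), this does not depend on $t$. For $j\in V\setminus(L\cup B)$, choose $t$ with $j\in J_t$. Then $\xi^{\mathsf T}w^t=g_ja^t(j)+Y$, where by (A2) $g_j$ is independent of $(a^t,Y,(g_l)_{l\ne j})$. The cross term vanishes by symmetry, so

$$e(B)-e(B\cup\{j\})\ge(1-\delta^2)\,\mathbb Ea^t(j)^2\ge1-\delta^2.$$

Since $U_1$ is empty, $\xi$ is independent of $z^1$. It is also uniform on the unit sphere of $\mathbb R^M$. Hence $e(J_1\setminus L)\le\delta^2\mathbb E\|a^1\|^2+\rho$. Adding the indices of $V\setminus J_1$ one at a time gives

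$$0\le e(V\setminus L)\le\rho+\delta^2\mathbb E\|a^1\|^2-(1-\delta^2)(|V|-K).$$

Let $\delta\to0$. ∎

**Proposition 2:** For $1\le k\le K$, an ambiguity of level $k$ between two sets requires $\rho\ge\theta_k$.

*Proof:* Call the sets $I$ and $J$, with associated objects $(a,z,w,U)$ and $(a',z',w',U')$. Put $m=M-k+1$ and $\Delta=(M-K)M\rho/(m-1)$. Since $\mu_m\ge1$, we have $M\theta_k\le(m-1)/2$.

Suppose that $A\subseteq I$, $|A|\le k$, and $F_{I\setminus A}$ is independent of $(y,F_A)$. Rotation invariance gives

$$\mathbb E\|Q_Iy\|^2=\frac{M-K}{M-|A|}\mathbb E\|Q_Ay\|^2\le\frac{M-K}{m-1}\mathbb E\|y\|^2. \tag{8}$$

With $A=U$, this and (A3) imply

$$\mathbb E\|Q_Iw'\|^2=\mathbb E\|Q_Iw\|^2=\mathbb E\|Q_Iz\|^2\le\Delta. \tag{9}$$

*Case 1: some $j\in J\setminus I$ lies outside $U'$.* Then $f_j$ is independent of everything else in $Q_Iw'$, so $\mathbb E\|Q_Iw'\|^2\ge M-K$. By (9), $M\rho\ge m-1$, which suffices. By symmetry, we may now assume that $J\setminus I\subseteq U'$ and $I\setminus J\subseteq U$.

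*Case 2: $|I\setminus J|\ge2$.* The set $A=(I\setminus J)\cup(U'\cap L)$ has $|U'|\le k$ elements, so (8) gives $\mathbb E\|Q_Iz'\|^2\le\Delta$. Therefore

$$2(M-K)\le\mathbb E\|Q_IF_{J\setminus I}a'\|^2=\mathbb E\|Q_I(w'-z')\|^2\le4\Delta.$$

Thus $M\rho\ge(m-1)/2$, which suffices.

*Case 3: $I=L\cup\{i\}$ and $J=L\cup\{j\}$, with $i\in U$ and $j\in U'$.* Enlarging $U$ and $U'$ preserves (A2). We may therefore assume that $W=U\cap L$ and $W'=U'\cap L$ both have $k-1$ elements. By (A2),

$$\mathbb E[ww^{\mathsf T}\mid F_V]=G(F_W),\qquad\mathbb E[w'w'^{\mathsf T}\mid F_V]=G'(F_{W'}).$$

Here we suppress the dependence on $(f_i,f_j)$ and list the columns of $W\cap W'$ first. We claim that, even if $W\ne W'$,

$$Q_WG(F_W)Q_W=Q_WG'(F_W)Q_W\quad\text{almost surely}. \tag{10}$$

Condition on $(f_i,f_j)$, and let $\nu_L$ be the law of $(\xi,F_L)$. Under a second law $\tilde\nu_L$, let $\xi$ be uniform on the unit sphere and, given $\xi$, let the columns be independent standard Gaussian vectors in $\xi^\perp$. Both laws are orthogonally invariant and concentrated on $\{\xi\perp F_L\}$, where the orbits are labeled by $F_L^{\mathsf T}F_L$. This matrix is Wishart with $M$ and $M-1$ degrees of freedom, respectively. Both Wishart laws have positive densities on the positive definite cone. Hence $\nu_L$ and $\tilde\nu_L$ have the same null sets. The same holds with $W$ in place of $L$.

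By (A3), $\xi^{\mathsf T}G(F_W)\xi=\xi^{\mathsf T}G'(F_{W'})\xi$ almost surely under $\nu_L$, and hence under $\tilde\nu_L$. Under $\tilde\nu_L$, given $\xi$ and $F_{W\cap W'}$, the matrices $F_W$ and $F_{W'}$ are i.i.d. Independent variables that are almost surely equal are constant. Thus $\xi^{\mathsf T}G'(F_{W'})\xi$ is conditionally constant, and it equals $\xi^{\mathsf T}G'(F_W)\xi$. We obtain $\xi^{\mathsf T}(G-G')(F_W)\xi=0$ almost surely under $\tilde\nu_W$, and hence under $\nu_W$. This proves (10).

Let $\Sigma$ be the matrix in (10). Put $u=Q_Wf_i$, $v=Q_Wf_j$, $\alpha=(\mathbb Ea^2)^{1/2}$ and $\beta=(\mathbb Ea'^2)^{1/2}$. Since $Q_Wz=Q_Ww-au$, the conditional Cauchy–Schwarz inequality gives

$$M\rho\ge\mathbb E\big[\operatorname{tr}\Sigma+\alpha^2\|u\|^2-2\alpha\|\Sigma^{1/2}u\|\big]. \tag{11}$$

This is a rank-one form of Gelbrich's bound [5]. Apply the same argument to $Q_{W'}z'$. The triples $(f_i,f_j,F_{W'})$ and $(f_i,f_j,F_W)$ have the same law, so (10) yields (11) with $(\beta,v)$ in place of $(\alpha,u)$.

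Put $\ell=(\alpha^2\|u\|^2+\beta^2\|v\|^2+2\alpha\beta|u^{\mathsf T}v|)^{1/2}$. For suitable unit vectors $b,b'$,

$$\alpha\|\Sigma^{1/2}u\|+\beta\|\Sigma^{1/2}v\|=\operatorname{tr}\big(\Sigma^{1/2}(\alpha ub^{\mathsf T}+\beta vb'^{\mathsf T})\big)\le\ell\sqrt{\operatorname{tr}\Sigma}\le\operatorname{tr}\Sigma+\frac{\ell^2}4.$$

Given $F_W$, the vectors $u,v$ are independent standard Gaussians in dimension $m$. Adding the two versions of (11) gives

$$2M\rho\ge\frac m2(\alpha^2+\beta^2)-\alpha\beta\mu_m\ge\alpha\beta(m-\mu_m)\ge m-\mu_m.\qquad∎$$

## IV. MAIN RESULTS

The first theorem describes $P^*$ for fixed $K$ and $M$ at every interference power other than the transition points. The second treats the threshold $\rho=1$ when $K$ and $M$ may grow.

**Theorem 1:** In the model of Section II, fix $M>K\ge1$, $\sigma\ge0$ and $\rho\ge0$. There are $c,C>0$, depending only on these four numbers, such that the following hold for all $N>K$ and $S\ge C\log N$.

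(a) If $\rho<\theta_K$, then $P^*\le e^{-cS}$.

(b) If $\theta_k<\rho<\theta_{k-1}$ with $1\le k\le K$, then $\frac14N^{-k}\le P^*\le CN^{-k}$.

(c) If $d<\rho<d+1$ for an integer $d\ge1$, then $\big|P^*-1+\binom{K+d}{d}^{-1}\big|\le C/N$.

The lower bounds use only coefficients of magnitude at most $C$.

*Proof of the upper bounds:* Suppose that $\rho<\theta_l$, where $0\le l\le K$. By Lemma 3 and Propositions 1 and 2, there is a $D$ for which no data set has two $(l,D)$-jointly typical sets. Lemma 2 then gives (a) with $l=K$, and the upper bound in (b) with $l=k-1$.

For (c), use level 0. If the typical sets cover more than $K+d$ indices, then at most $d+2$ of them already do. By Lemma 3 and Proposition 1, this is impossible for large $D$. There are therefore at most $\binom{K+d}{d}$ typical sets. By Lemma 2, $I$ is among them except with probability $O(1/N)$.

*Proof of the lower bound in (b):* Let $W=\{3,\dots,k+1\}$, which is empty if $k=1$, and let $R>1$. At each sensor independently, draw a uniform sign $\zeta$ and a uniform point $b\in[1,R]^W$. The table assigns the coefficient $\zeta$ to the indices 1 and 2, the coefficient $b(i)$ to $i\in W$, and 1 to all other indices, whenever they belong to the support set.

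For $t\in\mathbb R^W$, define

$$\Phi_t(\zeta,b)=\begin{cases}(\zeta,\ b+\zeta t),&b+\zeta t\in[1,R]^W,\\(-\zeta,\ b),&\text{otherwise.}\end{cases}$$

This is the step of the guided walk in [6]. Following it by a change of sign gives an involution that acts on $b$ by piecewise translations. Hence $\Phi_t$ preserves the uniform law of $(\zeta,b)$.

For $l=1,2$, write $f_l=u_l+F_Wt_l$ with $u_l=Q_Wf_l$. Put

$$\tau=\operatorname{sign}(u_1^{\mathsf T}u_2),\qquad y_1=\tfrac12(u_1+\tau u_2),\qquad y_2=\tau y_1,\qquad(\zeta_l,b_l)=\Phi_{t_l}(\zeta,b).$$

Attack $l$ uses the interference

$$z=\zeta_ly_l+F_Wb_l-\zeta f_l-F_Wb.$$

In the first branch of $\Phi$, we have $z=\zeta(y_l-u_l)$. Moreover,

$$\mathbb E\|y_l-u_l\|^2=\tfrac14\mathbb E\big[\|u_1\|^2+\|u_2\|^2-2|u_1^{\mathsf T}u_2|\big]=M\theta_k.$$

In the second branch, $\|z\|=\|y_l+f_l\|\le2(\|f_1\|+\|f_2\|)$. Given $F$, the probability of this branch tends to zero as $R\to\infty$. By dominated convergence, we can fix $R$ so that $\mathbb E\|z\|^2<M\rho$ for both attacks. For $S$ above a constant, each attack then violates (2) with probability at most $1/4$. We switch it off when it does.

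Let $B\subseteq\{k+2,\dots,N\}$ have $K-k$ elements. Ignoring the switch, attack $l$ and the support set $\{l\}\cup W\cup B$ produce

$$r=\zeta_ly_l+F_Wb_l+F_B\mathbf 1+n.$$

Given the matrices, the pairs $(\zeta_l,b_l)$ are uniform and independent across sensors, and $y_2=\pm y_1$. The data therefore have the same law for $l=1$ and $l=2$. For any decoder, the two conditional failure probabilities sum to at least 1. With the switch, they sum to at least $1/2$. Summing over $B$ and averaging the two attacks gives

$$P^*\ge\frac14\,\frac{\binom{N-k-1}{K-k}}{\binom NK}=\frac14\,\frac{K(K-1)\cdots(K-k+1)(N-K)}{N(N-1)\cdots(N-k)}\ge\frac14N^{-k},$$

where we used $K(N-K)\ge N-1$.

*Proof of the lower bound in (c):* We may assume $N\ge K+d$. Let all non-zero coefficients equal 1. Choose a uniform $d$-set $T$ and put $z=F_T\mathbf 1$, switched off if it violates (2). Ignore the switch and condition on $I\cap T=\emptyset$ and on $I\cup T$. Then $I$ is uniform among $\binom{K+d}{d}$ sets and is independent of the data. Therefore

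$$P^*\ge1-\binom{K+d}{d}^{-1}-\frac{dK}N-\Pr\{\chi^2_{SM}>SM\rho/d\}. \tag{12}$$

The last term is exponentially small in $S$. ∎

As an example, take $K=3$ and $M=4$. Adding sensors drives the failure probability to zero for $\rho<1/8$. A floor of order $N^{-3}$ appears above $1/8$. It becomes $N^{-2}$ above $(3-4/\pi)/8\approx0.216$ and $N^{-1}$ above $5/16$. For $1<\rho<2$, it tends to $3/4$ as $N$ grows.

The recovery results in [1], [2] correspond to $\rho=0$ in part (a). The converse in [2] also shows that order $\log N$ sensors are needed when $\sigma>0$. In [7], sensor counts were obtained for $M<K$ and bounded coefficients. In all three works the disturbance is independent of the matrices, and no error floor arises.

The closest results with an interferer concern the Gaussian arbitrarily varying channel. In [8], its deterministic-code capacity was shown to be positive exactly when the jammer is weaker than the transmitter. In [9], this was extended to list decoding. The attack behind (12) is the symmetrization argument of those works, and the integer transitions in (c) are the counterparts of theirs. Their achievability proofs assume known codewords, whereas our decoder faces $SK$ unknown and unbounded coefficients with as few as $S(K+1)$ measurements. Jammers with partial knowledge are surveyed in [10]. We know of no earlier counterpart of the thresholds (4) or the floors in (b).

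The order $D$, and hence the upper-bound constants in Theorem 1, come from compactness. For $\rho<1$, a clipped form of the residual statistic of [1] gives polynomial constants.

**Theorem 2:** In the model of Section II, let $\rho\le1-\varepsilon$ with $0<\varepsilon\le1$. Put $\kappa=M(1+\sigma^2)/\varepsilon$ and $\Lambda=10^6\kappa^{10}$. Let the decoder minimize

$$\mathcal R(J)=\big\langle\min(\|Q_Jr\|^2,\Lambda)\big\rangle$$

over all $K$-sets. There is an absolute constant $A$ such that, if $S\ge\kappa^A\log N$, the failure probability is at most $\kappa^A/N$ for every table and every interference.

*Proof:* Put $p=M-K$ and $\omega^2=1+\sigma^2$. Note that $\kappa\ge M\omega^2\ge2$ and $\varepsilon\ge2/\kappa$.

Below we need $O(N^{4K})$ averages to lie within $\kappa^{-O(1)}$ of their means. Each is either an average of independent variables of subexponential norm $\kappa^{O(1)}$, or a linear form in the noise with conditional variance at most $\kappa/S$. By Bernstein's inequality and the Gaussian tail bound, all these estimates hold except with probability $1/N$ when $A$ is large.

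*Incorrect sets.* For $J\ne I$, put

$$t=\frac{(\|x^I_{I\setminus J}\|^2+\sigma^2)^{1/2}}{\omega}\ge1,\qquad q^{I,J}=\frac{Q_JFx^I}t,\qquad h=q^{I,J}+\frac{Q_Jn}t.$$

Then $\|h\|^2\sim\omega^2\chi_p^2$ and $Q_Jr=th+Q_Jz$. Hence

$$\|Q_Jr\|^2\ge2h^{\mathsf T}Q_Jr-\|h\|^2\ge X:=\|h\|^2+2h^{\mathsf T}z.$$

By concentration, $|\langle\|h\|^2\rangle-p\omega^2|\le\varepsilon/10$. Let $\iota$ be the indicator of $X>\Lambda$. Since $X\le2\|h\|^2+\|z\|^2$, we have $\langle\iota\rangle\le3\kappa/\Lambda$. Also,

$$\mathbb E(\|h\|^2-\sqrt\Lambda)_+\le\mathbb E\|h\|^4/\sqrt\Lambda\le\kappa^2/\sqrt\Lambda.$$

Concentration now gives

$$\langle\|h\|^2\iota\rangle\le\sqrt\Lambda\,\langle\iota\rangle+\langle(\|h\|^2-\sqrt\Lambda)_+\rangle\le4\kappa^2/\sqrt\Lambda.$$

By Cauchy–Schwarz, $\langle X\iota\rangle\le4\kappa^2\Lambda^{-1/2}+4\kappa^{3/2}\Lambda^{-1/4}\le\varepsilon/10$. The noise term $2\langle z^{\mathsf T}Q_Jn/t\rangle$ has magnitude at most $\varepsilon/10$. Consequently,

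$$\mathcal R(J)\ge\langle X\rangle-\langle X\iota\rangle\ge p\omega^2-\tfrac3{10}\varepsilon+2\langle z^{\mathsf T}q^{I,J}\rangle. \tag{13}$$

*The correct set.* Put $\bar z=z\mathbf 1\{\|z\|\le\Lambda\}$ and $Y^I=Q_I-(p/M)\,\mathrm{Id}$. The sensors with $\bar z\ne z$ form a fraction at most $M/\Lambda^2$, so they contribute at most $M/\Lambda\le\varepsilon/10$ to $\mathcal R(I)$. Concentration of the noise terms gives

$$\mathcal R(I)\le p(\rho+\sigma^2)+\tfrac2{10}\varepsilon+\langle\bar z^{\mathsf T}Y^I\bar z\rangle. \tag{14}$$

*Exposed sets.* Call a $K$-set $I$ *exposed* if $|\langle\bar z^{\mathsf T}Y^I\bar z\rangle|>\varepsilon/10$, or if $|\langle z^{\mathsf T}q^{I,J}\rangle|>\varepsilon/10$ for some $J\ne I$. By (13) and (14), an active set that is not exposed is decoded correctly.

Let $I$ and $I'$ be disjoint. Then $Y^I$ and $Y^{I'}$ are independent and centered. Negating the columns in $I$ changes no projector, negates $q^{I,J}$ and fixes $q^{I',J'}$. Thus $\operatorname{tr}(Y^IY^{I'})$ and $(q^{I,J})^{\mathsf T}q^{I',J'}$ both have mean zero. By concentration, their averages are below any required fixed power of $1/\kappa$, while $\langle\|q^{I,J}\|^2\rangle$ and $\langle\|Y^I\|_F^2\rangle$ are at most $\kappa$.

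Apply Lemma 1 with $w=(z_s)$ and with $w=(\bar z_s\bar z_s^{\mathsf T})$. There are at most $\kappa^{O(1)}$ pairwise disjoint exposed sets. The union $H$ of a maximal such family has size $\kappa^{O(1)}$, depends only on the matrices, and meets every exposed set. The active set meets $H$ with probability at most $K|H|/N=\kappa^{O(1)}/N$. ∎

The bound (12) holds for all $K$ and $M$. Together with Theorem 2, it shows that $\rho=1$ remains the boundary for reliable recovery with sufficiently many sensors when $\sigma$ is fixed and $K<M\le N^{1/(2A)}$.

## V. CONCLUSIONS AND FUTURE WORKS

We studied an MSS with Gaussian matrices and a uniformly random support set, under interference that may depend on the matrices but not on that set. For fixed $M>K$, additional sensors remove all errors below the power $\theta_K$ and cannot do so above it. The error floor then rises through the orders $N^{-K},\dots,N^{-1}$ at the thresholds (4). It stops vanishing with $N$ at the level that appears in the noise condition of [1].

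We have not determined the behavior at the transition points or the leading constants in Theorem 1(b). Both decoders search over all support sets, and it would be useful to reach the same thresholds efficiently. Another question is how far designed sensing matrices can raise $\theta_1,\dots,\theta_K$.
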